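# The Best Possible Prior for an Infinitely Wide Matrix Product State

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Draper proposed that a Matrix Product State with fixed bond dimension $\alpha$ and independent random nodes converges to a Gaussian Process as the number $n$ of nodes grows. We determine how much of this statement can be made true when the prior is chosen freely. For every analytic feature map $\phi$ we find an exact threshold $r(\phi)$: the smallest size of an orthogonal matrix whose entries are linear in the normalized features. If $\alpha\ge r(\phi)$, some prior gives exactly the right Gaussian marginals at every width. If $\alpha<r(\phi)$, then under every prior the marginal at a typical input moves to total variation distance one from that Gaussian. For $s$ Gaussian bumps on the line, the threshold is at most $2$ when the centres are equally spaced and of order $2^{s/2}$ when they are generic. For joint distributions, we construct a prior with independent nodes whose error is $O(\alpha^{-2})$ uniformly in $n$, whereas the usual priors need $\alpha$ to grow with $n$. We prove that no prior has error of smaller order, even on four inputs.

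## 1 Introduction

Wide Bayesian neural networks converge to Gaussian Processes (GP). This was shown by Neal (1995) for one hidden layer, and by Lee et al. (2018) and Matthews et al. (2018) for deep networks. Guo and Draper (2021a) asked the same question for Matrix Product States (MPS). They took the width to be the number of tensor nodes, allowed the nodes to have different laws, and stated that a GP appears at infinite width as soon as some bond dimension is at least two. Their argument applies the Central Limit Theorem to the sum over bond indices. The terms of that sum are dependent, so the argument does not go through.

Later work fixes a prior and lets the bond dimension grow. GP limits of this kind were obtained for independent entries (Guo and Draper, 2021b; Wesel and Batselier, 2024) and for observables of Haar-random MPS (Wang et al., 2026). For Haar-random and Gaussian nodes, the moments of the response are close to Gaussian only when the bond dimension is large compared with the number of nodes (Lami et al., 2024; Camaño et al., 2026). These results leave open whether a better prior could rescue the limit at fixed bond dimension.

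We answer this question by optimizing over all priors. At one input, the limit can be rescued exactly when the bond dimension reaches a threshold determined by the feature map (Theorem 1). At four inputs it can never be rescued exactly, but the error can be made independent of the width, and its optimal order is $\alpha^{-2}$ (Theorem 2). The lower bounds assume neither independent nodes nor finite moments.

The main tool is an anti-concentration theorem for traces of long matrix products. The principle that random products spread out unless they have a compact structure appears in Csiszár (1966) for groups and in Bougerol (1987) for i.i.d. matrices. Related structure theorems are due to Maassen and Kümmerer (2006) and Protasov and Voynov (2017). Gorodetski and Kleptsyn (2022) treat non-identical invertible factors under compactness and non-degeneracy assumptions. Our factors may be singular, reducible, of any magnitude, and chosen afresh for each $n$, and their trace may involve arbitrary cancellation.

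## 2 Preliminaries: Matrix Product States and Orthogonal Pencils

### 2.1 The Model and Its Gaussian Process

Let $\Omega\subset\mathbb R^p$ be open and connected. A *feature map* is a real-analytic, nowhere vanishing map $\phi:\Omega\to\mathbb R^s$ with linearly independent coordinates. We write $u(x)=\phi(x)/|\phi(x)|$.

A *pencil of size $q$* is a linear map $\mathbb R^s\to\mathbb R^{q\times q}$. A tensor node of bond dimension $\alpha$ is a pencil of size $\alpha$, and the response of the MPS at $\mathbf x\in\Omega^n$ is
$$
\psi(\mathbf x)=\operatorname{Tr}\big[A_1(\phi(x_1))\cdots A_n(\phi(x_n))\big].
$$
Smaller bonds and open chains are included by padding with zeros. A *prior* is any joint law of $A_1,\dots,A_n$. It may depend on $n$ and $\phi$, so every overall rescaling of the response is covered.

Up to a constant factor, the process computed by Guo and Draper is $\mathcal{GP}(0,K)$, where
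$$
K(\mathbf x,\mathbf x')=\prod_{i=1}^n\langle\phi(x_i),\phi(x_i')\rangle .
$$
This is our target throughout. We work with the normalized response
$$
\bar\psi(\mathbf x)=\frac{\psi(\mathbf x)}{\sqrt{K(\mathbf x,\mathbf x)}}=\operatorname{Tr}\big[A_1(u(x_1))\cdots A_n(u(x_n))\big].
$$

### 2.2 Orthogonal Pencils

**Definition.** The number $r(\phi)$ is the smallest size of a pencil $\gamma$ such that $\gamma(u(x))$ is an orthogonal matrix for every $x\in\Omega$.

We use the theorem of Radon (1922) and Hurwitz (1923). Write $q=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. A pencil of size $q$ satisfying
$$
\gamma(v)^T\gamma(v)=|v|^2I\qquad\text{for all }v\in\mathbb R^s \tag{1}
$$
exists if and only if $s\le 8a+2^b$. Let $\delta(s)$ be the smallest such $q$. Then $\delta(2)=2$ and $2^{s/2-1}\le\delta(s)\le2^{(s+1)/2}$.

**Lemma 1.** *We have $r(\phi)\le\delta(s)$. Equality holds if the functions $\phi_j\phi_k$, $j\le k$, are linearly independent.*

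**Proof.** The inequality follows from (1). Suppose $\gamma(u(x))$ is always orthogonal. Each entry of $\gamma(v)^T\gamma(v)-|v|^2I$ is then a quadratic form vanishing on $\phi(\Omega)$. If the products are independent, these forms are zero, so (1) holds. ∎

## 3 Infinite Limits under Arbitrary Priors

### 3.1 Pure Tensor Networks at One Input

#### 3.1.1 Theory

**Theorem 1.** *Fix a feature map $\phi$ and a bond dimension $\alpha$.*

*(a) If $\alpha\ge r(\phi)$, then for every $n$ there is a prior with independent nodes under which $\psi(\mathbf x)\sim\mathcal N(0,K(\mathbf x,\mathbf x))$ for every $\mathbf x\in\Omega^n$.*

*(b) Suppose $\alpha<r(\phi)$, and let $x_1,\dots,x_n$ be i.i.d. with any fixed density on $\Omega$. Then*
$$
\lim_{n\to\infty}\ \inf_{\text{priors}}\ \mathrm E_{\mathbf x}\, d_{\rm TV}\Big(\operatorname{Law}\big(\psi(\mathbf x)\mid\mathbf x\big),\ \mathcal N\big(0,K(\mathbf x,\mathbf x)\big)\Big)=1 .
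$$

Note: the failure in (b) is also a failure of weak convergence. The proof shows that all the mass of $|\bar\psi(\mathbf x)|$ escapes to $0$ or $\infty$.

Part (b) comes from a statement about deterministic networks. Call a probability measure $\mu$ on $\mathbb R^s$ *regular* if every polynomial vanishes with probability $0$ or $1$, and no nonzero linear form vanishes almost surely. For independent $u_1,\dots,u_n\sim\mu$, put
$$
Q_n=\sup_{A_1,\dots,A_n}\ \sup_{t\in\mathbb R}\ \Pr\Big(\log\big|\operatorname{Tr}[A_1(u_1)\cdots A_n(u_n)]\big|\in[t,t+1]\Big),
$$
where the $A_i$ range over all pencils of size $\alpha$.

**Proposition 1.** *Let $\mu$ be regular. If no pencil of size at most $\alpha$ is orthogonal $\mu$-almost surely, then $Q_n\to0$.*

Proposition 1 is proved in Appendix A, and Theorem 1 in Appendix B.1.

#### 3.1.2 Discussion of the Proof

A bounded response does not force bounded matrices, since the trace may hide large terms that cancel. We therefore work with the multilinear form itself and consider the smallest rank at which concentration can persist. At that rank, freezing most inputs exposes an arbitrarily long product that remains well conditioned with probability bounded below. A compactness argument extracts an orthogonal pencil from this product.

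For a ring, that pencil could have size as large as $\alpha^2$. A flag of subspaces inherited from the original nodes survives all the limits and reduces the size to at most $\alpha$. This is what makes the threshold exact.

### 3.2 Pure Tensor Networks at Several Inputs

#### 3.2.1 Theory

For a list $X$ of $m$ inputs, let $C_X$ be their correlation matrix under $\mathcal{GP}(0,K)$, and let $\lambda_X$ be its smallest eigenvalue. A *box* is a product of intervals, which may be unbounded.

**Theorem 2.** *Let $\phi$ be a feature map with $s\ge2$.*

*(a) If $\alpha\ge\delta(s)$, then for every $n$ there is a prior with independent nodes, covariance exactly $K$ and exactly Gaussian centred marginals, such that*
$$
d_{\rm TV}\big(\operatorname{Law}\bar\psi(X),\,\mathcal N(0,C_X)\big)\le\frac{80\,m^2}{\lambda_X^2\,\alpha^2}
$$
*for every $m$ and every list $X$ of $m$ inputs with $\lambda_X>0$.*

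*(b) For every $\alpha$ there is $n_0(\alpha,\phi)$ with the following property. For every $n\ge n_0$ and every prior, there are four inputs $X$ with $\lambda_X\ge\frac12$ and a box whose probabilities under $\operatorname{Law}\bar\psi(X)$ and $\mathcal N(0,C_X)$ differ by at least $10^{-9}\alpha^{-2}$.*

The two parts are proved in Appendices B.2 and B.3. For $\alpha\ge\delta(s)$ and $n\ge n_0$ they give
$$
\frac{10^{-9}}{\alpha^2}\ \le\ \inf_{\text{priors}}\ \sup_{|X|=4,\ \lambda_X\ge1/2}d_{\rm TV}\big(\operatorname{Law}\bar\psi(X),\mathcal N(0,C_X)\big)\ \le\ \frac{5120}{\alpha^2}.
$$

#### 3.2.2 Comparison with the Gaussian Prior

Suppose the entries of the nodes are i.i.d. $\mathcal N(0,1/\alpha)$. Wick's formula expresses the fourth moment through a $3\times3$ transfer matrix with diagonal entries $1$ and other entries $1/\alpha$. Hence
$$
\mathrm E\,\bar\psi(\mathbf x)^4=(1+2/\alpha)^n+2(1-1/\alpha)^n .
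$$
For large $n$, this is near the Gaussian value $3$ only when $\alpha\gg n$. Under the prior of Theorem 2(a) it equals $3$ at every width. For a fixed feature map, accuracy $\varepsilon$ on $m$ well-conditioned inputs then needs only $\alpha=O(m/\sqrt\varepsilon)$, however many nodes there are.

### 3.3 Neural Kernel Tensor Networks

In the neural kernel model of Guo and Draper, node $i$ receives the vector
$$
\big(a(w_{i1}\cdot\mathbf x),\dots,a(w_{is}\cdot\mathbf x)\big).
$$
Let $a$ be the logistic function or $\tanh$, and let the weight vectors be i.i.d. with a fixed density. In this model no finite bond dimension is enough.

**Theorem 3.** *Fix $\alpha$ and $\mathbf x\neq0$. Let the tensor nodes have any priors independent of the neural weights. Then $\Pr(e^{-b}\le|\psi(\mathbf x)|\le e^b)\to0$ as $n\to\infty$, for every $b>0$. In particular, no rescaling of $\psi(\mathbf x)$ converges to a normal law of positive variance.*

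The proof is in Appendix B.4.

## 4 Examples

**Linear features.** For the map $\phi(x)=[x,1-x]$ of Guo and Draper, Lemma 1 gives $r(\phi)=\delta(2)=2$. Bond dimension two is thus exactly what is needed for Gaussian marginals, and Theorem 2(a) applies to every $\alpha\ge2$.

**Polynomial features.** Let the coordinates of $\phi$ be any basis of the polynomials of degree less than $s$ in one variable. The nonnegative polynomial $|\phi|^2$ can be written as $f^2+g^2$ with $\deg f,\deg g<s$. The matrix
$$
\frac1{|\phi|}\begin{pmatrix}f&-g\\ g&f\end{pmatrix}
$$
is orthogonal, so $r(\phi)\le2$ in every degree.

**Gaussian bumps.** Let $\phi_j(x)=e^{-(x-c_j)^2}$ with distinct centres $c_1,\dots,c_s$. If the centres have equal spacing $h$, then up to a common positive factor the $\phi_j$ are multiples of $1,y,\dots,y^{s-1}$, where $y=e^{2hx}$. Hence $r(\phi)\le2$.

If instead the sums $c_j+c_k$, $j\le k$, are distinct, the products $\phi_j\phi_k$ are independent and $r(\phi)=\delta(s)$. With $32$ bumps, an arbitrarily small movement of the centres raises the threshold from at most $2$ to $32768$.

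**Every threshold occurs.** A single feature has $r(\phi)=1$, and we have seen the value $2$. For $r\ge3$, let $x$ range over antisymmetric $r\times r$ matrices, and let $\phi(x)$ list the entries of $e^x\in SO(r)$. Clearly $r(\phi)\le r$.

Conversely, suppose a linear map sends $SO(r)$ into $O(q)$. Each of its entries has the form $g\mapsto\operatorname{Tr}(Mg)$ and is bounded by $1$ in absolute value. After multiplying $M$ on both sides by rotations, we may assume it is diagonal. The diagonal entries of a random sign matrix of determinant one are uncorrelated, so averaging $\operatorname{Tr}(Mg)^2$ over such matrices gives $\|M\|_F^2\le1$. Under Haar measure, each entry therefore has mean square $\|M\|_F^2/r\le1/r$. Summing along a row gives $1\le q/r$. Thus $r(\phi)=r$.

## 5 Conclusion

At fixed bond dimension, the Gaussian marginals proposed by Guo and Draper can be achieved at infinite width if and only if $\alpha\ge r(\phi)$. The full process cannot be achieved under any prior. It can be approximated uniformly in the width, and for any fixed number $m\ge4$ of well-conditioned inputs the upper bound has the order $\alpha^{-2}$ that four inputs already force.

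Two quantitative questions remain. The proof of Theorem 1(b) uses compactness and gives no rate in $n$. We also do not know the optimal dependence on $m$ in Theorem 2(a).

## A. Anti-Concentration of Matrix Product States

In this appendix $\mu$ is regular, and $u,u_1,u_2,\dots$ are independent with law $\mu$. We often use Fatou's lemma in the following form: if each of a sequence of events has probability at least $\varepsilon$, then with probability at least $\varepsilon$ infinitely many of them occur.

### A.1 Multilinear Forms

**Lemma 2.** *Fix $N$, $C$ and $\varepsilon>0$. The multilinear forms $S$ on $(\mathbb R^s)^N$ with $\Pr(|S(u_1,\dots,u_N)|\le C)\ge\varepsilon$ form a bounded set.*

**Proof.** By regularity, a nonzero linear form is almost surely nonzero. By induction on $N$ and Fubini's theorem, the same holds for nonzero multilinear forms. Suppose the set contains forms $S_j$ with $\|S_j\|\to\infty$. Along a subsequence, $S_j/\|S_j\|\to S\ne0$. Fatou's lemma gives $\Pr(S=0)\ge\varepsilon$, a contradiction. ∎

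Let $\mathcal C_n$ be the closure of the set of forms $\operatorname{Tr}[A_1(v_1)\cdots A_n(v_n)]$ with pencils of size $\alpha$. For a form $T$ and $1\le k<n$, its $k$-th *flattening* is the linear map
$$
v_1\otimes\cdots\otimes v_k\ \longmapsto\ T(v_1,\dots,v_k,\,\cdot\,).
$$
Let $H_k$ be its range, a space of forms in the last $n-k$ variables. Define the *rank* of $T$ to be $\max_k\dim H_k$.

Every $T\in\mathcal C_n$ has rank at most $\alpha^2$. Fixing all but $N\ge2$ of its variables gives an element of $\mathcal C_N$, because constant matrices can be absorbed into neighbouring nodes. This operation does not increase the rank.

For $2\le k<n$, substituting $v$ for the $k$-th variable defines a linear map $B_k(v):H_{k-1}\to H_k$, which depends linearly on $v$.

An *$\alpha$-flag* in a vector space $H$ is a chain $0=H^0\subseteq H^1\subseteq\dots\subseteq H^\alpha=H$ with $\dim H^j/H^{j-1}\le\alpha$ for all $j$. A map between two spaces with $\alpha$-flags *respects the flags* if it sends the $j$-th subspace into the $j$-th subspace for each $j$.

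**Lemma 3.** *For $T\in\mathcal C_n$, the spaces $H_k$ carry $\alpha$-flags that are respected by all the maps $B_k(v)$.*

**Proof.** First suppose $T$ is given by nodes $A_i$. Let $E_k^j$ be the span of the entries in the first $j$ columns of $A_{k+1}(v_{k+1})\cdots A_n(v_n)$, regarded as multilinear forms. These spaces are nested and have three properties:

- $E_k^0=0$ and $\dim E_k^j/E_k^{j-1}\le\alpha$;
- substitution in the $k$-th variable maps $E_{k-1}^j$ into $E_k^j$;
- $T(v_1,\dots,v_k,\cdot)\in E_k^\alpha$ for all $v_1,\dots,v_k$.

A general $T\in\mathcal C_n$ is a limit of such forms. Pass to a subsequence along which every $E_k^j$ has constant dimension and converges in its Grassmannian. The nesting and the three properties hold in the limit. Now take $H_k^j=H_k\cap E_k^j$. The quotient $H_k^j/H_k^{j-1}$ embeds in $E_k^j/E_k^{j-1}$, so these are $\alpha$-flags. ∎

### A.2 Extracting an Orthogonal Pencil

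The $L^2$ averaging in the next proof is a familiar device for concentration functions; compare the atom-dissolving argument of Gorodetski and Kleptsyn (2022).

**Lemma 4.** *Fix $q\ge1$, $C>1$ and $\varepsilon>0$. Suppose that for arbitrarily large $\ell$ there are pencils $B_1,\dots,B_\ell$ of size $q$ with the following properties.*

1. *There are $\alpha$-flags in $\mathbb R^q$, indexed by $0,\dots,\ell$, such that every $B_k(v)$ respects the flags with indices $k-1$ and $k$.*
2. *With probability at least $\varepsilon$, all singular values of $B_\ell(u_\ell)\cdots B_1(u_1)$ lie in $[1/C,C]$.*

*Then some pencil of size at most $\alpha$ is orthogonal almost surely.*

**Proof.** Each $\det B_k(u)$ is nonzero with positive probability, and hence almost surely.

Let $\mathcal P$ be the space of positive definite $q\times q$ matrices with its usual Riemannian distance
$$
d(y,y')=\|\log(y^{-1/2}y'y^{-1/2})\|_F .
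$$
Closed balls are compact. The group $GL_q(\mathbb R)$ acts transitively by the isometries $g\cdot y=gyg^T$, which preserve the Riemannian volume. The distance $d(g\cdot I,I)$ is twice the Euclidean norm of the vector of logarithms of the singular values of $g$.

Since the volume of a ball depends only on its radius, we have two facts.

(i) If $F\ge0$ is $1$-Lipschitz and $\int F\le V$, then for $a>0$ the set $\{F\ge a\}$ is covered by at most $M(a,V,q)$ closed unit balls. Indeed, around points of this set at mutual distances greater than $1$, the balls of radius $\min(a,1)/2$ are disjoint, and $F\ge a/2$ on them. In particular the set is compact.

(ii) If a sequence of $2$-Lipschitz functions tends to zero in $L^2(\mathcal P)$, it tends to zero uniformly. Indeed, a value of modulus at least $a$ forces modulus at least $a/2$ on a ball of radius $a/4$.

*Step 1: a node that causes almost no spreading.* Put $Y_0=I$ and $Y_k=B_k(u_k)\cdot Y_{k-1}$. With $D=2\sqrt q\log C$, we have $\Pr(d(Y_\ell,I)\le D)\ge\varepsilon$. Define
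$$
F_k(y)=\mathrm E\,\big(D+1-d(y,Y_k)\big)_+ .
$$
These functions are $1$-Lipschitz, take values in $[0,D+1]$, and have a common integral $V$ that does not depend on $\ell$. They satisfy
$$
F_k(y)=\mathrm E\,F_{k-1}\big(B_k(u)^{-1}\cdot y\big).
$$
Hence $\sup F_k$ is nonincreasing in $k$, and it is always at least $F_\ell(I)\ge\varepsilon$. The variance identity in $L^2(\mathcal P)$, together with invariance of the volume, gives
$$
\mathrm E\,\big\|F_{k-1}-F_k\circ B_k(u)\big\|_2^2=\|F_{k-1}\|_2^2-\|F_k\|_2^2 . \tag{2}
$$
The right sides sum to at most $\|F_0\|_2^2$, which does not depend on $\ell$.

Because the $B_k(u)$ are almost surely invertible, the dimension of the $j$-th flag subspace is nondecreasing in $k$. So the list of flag dimensions changes at no more than $\alpha q$ indices. We can therefore choose $k$ at which the list does not change and (2) is at most $\|F_0\|_2^2/(\ell-\alpha q)$.

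Write $B=B_k$, $F=F_{k-1}$ and $F'=F_k$. Let $U$ be the first nonzero subspace of flag $k-1$, and let $U'$ be the corresponding subspace of flag $k$. Then
$$
B(v)U\subseteq U'\ \text{ for all }v,\qquad 1\le\dim U=\dim U'\le\alpha . \tag{3}
$$
By (ii), as $\ell\to\infty$,
$$
\sup_y\big|F(y)-F'(B(u)\cdot y)\big|\to0\quad\text{in probability}. \tag{4}
$$

*Step 2: normalization.* We may change coordinates separately in the source and target of $B$, transporting $F,U$ and $F',U'$ accordingly. This preserves (3), (4) and all the bounds on $F$ and $F'$.

By (i), $F$ attains its supremum, so we choose the source coordinates to make $F(I)\ge\varepsilon$. By (4), for large $\ell$ the point $B(u)\cdot I$ lies in $\{F'\ge\varepsilon/2\}$ with probability at least $1/2$. By (i), one unit ball contains this point with probability at least $\eta=1/(2M(\varepsilon/2,V,q))$. Choose the target coordinates so that this ball is centred at $I$.

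With probability at least $\eta$, the singular values of $B(u)$ now lie in $[e^{-1/2},e^{1/2}]$. Lemma 2, applied to each entry, shows that the pencils $B$ remain bounded as $\ell\to\infty$.

*Step 3: the limit.* Pass to a subsequence along which $B$, $U$ and $U'$ converge, $F$ and $F'$ converge locally uniformly, and (4) holds almost surely. The convergence of $F$ and $F'$ is available by the Arzelà–Ascoli theorem. Keep the same letters for the limits.

Property (3) persists, and so does $F(I)\ge\varepsilon$. By Fatou's lemma, $\int F\le V$ and $\int F'\le V$. By the same lemma, $B(u)$ is invertible with probability at least $\eta$, and hence almost surely. Thus, almost surely,
$$
F(y)=F'(B(u)\cdot y)\qquad\text{for all }y\in\mathcal P .
$$
Define the matrices
$$
\Sigma=\int_{\mathcal P}y\,(F(y)-\varepsilon/2)_+\,dy,\qquad \Sigma'=\int_{\mathcal P}y\,(F'(y)-\varepsilon/2)_+\,dy .
$$
The weights are continuous and nonzero, and they have compact support by (i). Both matrices are therefore positive definite. A change of variables gives $B(u)\Sigma B(u)^T=\Sigma'$ almost surely.

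It follows that $\Sigma'^{-1/2}B(u)\Sigma^{1/2}$ is orthogonal almost surely. By (3), it maps $\Sigma^{-1/2}U$ into $\Sigma'^{-1/2}U'$. Its restriction, written in orthonormal bases of these two subspaces, is the required pencil. ∎

### A.3 Proof of Proposition 1

For $n\ge2$, let
$$
p_q(n)=\sup\big\{\Pr(1\le|T(u_1,\dots,u_n)|\le e):\ T\in\mathcal C_n\text{ has rank at most }q\big\}.
$$
Conditioning on one variable shows that $p_q(n)$ is nonincreasing in $n$. By scaling, $Q_n\le p_{\alpha^2}(n)$. We prove by induction on $q$ that $p_q(n)\to0$. This is clear for $q=0$.

Assume it holds for $q-1$, and suppose that $p_q(n)>3\varepsilon>0$ for every $n$. Fix $N\ge2$ with $p_{q-1}(N)<2\varepsilon$, and let
$$
\mathcal K=\{S\in\mathcal C_N:\ \Pr(1\le|S|\le e)\ge2\varepsilon\}.
$$
This set is closed by Fatou's lemma and bounded by Lemma 2. By the choice of $N$, each of its elements has rank at least $q$. Compactness gives $C>1$ such that every $S\in\mathcal K$ has Frobenius norm at most $C$ and has a flattening whose $q$-th singular value is at least $1/C$.

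Let $\ell\ge1$ be arbitrary and put $n=N+(N-1)\ell$. Choose $T\in\mathcal C_n$ of rank at most $q$ with $\Pr(1\le|T|\le e)>3\varepsilon$. Leave the $N$ sites $1,\ell+2,\dots,n$ free. They are separated by $N-1$ gaps of length $\ell$. Let $T_z\in\mathcal C_N$ be the form obtained by filling the gaps with independent samples $z$ from $\mu$. Since
$$
3\varepsilon<\Pr(1\le|T|\le e)\le\Pr(T_z\in\mathcal K)+2\varepsilon,
$$
we have $\Pr(T_z\in\mathcal K)>\varepsilon$.

For some $j$, the following event therefore has probability greater than $\varepsilon/N$: the $j$-th flattening of $T_z$ has norm at most $C$ and $q$-th singular value at least $1/C$. By Fubini's theorem, we can freeze all gaps except the $j$-th so that this event still has probability at least $\varepsilon/N$.

Let the $j$-th gap consist of the sites $k+1,\dots,k+\ell$. In terms of the spaces and maps associated with $T$, the flattening equals
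$$
L\,B_{k+\ell}(u_{k+\ell})\cdots B_{k+1}(u_{k+1})\,R .
$$
Here $R:(\mathbb R^s)^{\otimes j}\to H_k$ substitutes the first $j$ free variables and the frozen gaps on the left into $T$. The map $L$, defined on $H_{k+\ell}$, substitutes the frozen gaps on the right. Both maps are deterministic.

The product has rank at least $q$ with positive probability, while every $H_i$ has dimension at most $q$. Hence $H_k,\dots,H_{k+\ell}$ all have dimension $q$, $R$ is surjective, and $L$ is injective. Choose bases of these spaces in which $RR^T=I$ and $L^TL=I$. The nonzero singular values of the flattening are then those of the middle product.

Thus condition 2 of Lemma 4 holds with the constants $C$ and $\varepsilon/N$, which do not depend on $\ell$. Condition 1 holds by Lemma 3. Lemma 4 produces an almost surely orthogonal pencil of size at most $\alpha$, contrary to the hypothesis. ∎

## B. Proofs of the Theorems

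### B.1 Proof of Theorem 1

(a) Let $\gamma$ be a pencil of size $r=r(\phi)$ as in the definition. Take $A_i=\gamma$ for $i<n$ and $A_n(v)=\gamma(v)G$, where $G$ has i.i.d. $\mathcal N(0,1/r)$ entries. Then $\bar\psi(\mathbf x)=\operatorname{Tr}(WG)$ for a deterministic orthogonal matrix $W$, so it is standard normal.

(b) Let $\mu$ be the law of $u(x_1)$. A polynomial in $u(x)$ is analytic on the connected set $\Omega$, so it vanishes either identically or on a null set. Since the coordinates of $\phi$ are linearly independent, $\mu$ is regular. For the same reason, a pencil that is orthogonal almost surely is orthogonal at every $u(x)$. As $\alpha<r(\phi)$, Proposition 1 gives $Q_n\to0$.

For a positive integer $b$, let $J=\{z:e^{-b}\le|z|\le e^b\}$. Conditioning on the nodes gives, for every prior,
$$
\mathrm E_{\mathbf x}\Pr\big(\bar\psi(\mathbf x)\in J\mid\mathbf x\big)\le2bQ_n .
$$
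A standard normal variable lies in $J$ with probability at least $1-2e^{-b}$. The expected total variation distance is therefore at least $1-2e^{-b}-2bQ_n$. Let $n\to\infty$ and then $b\to\infty$. ∎

### B.2 Proof of Theorem 2(a)

We need a bound for Gaussian mixtures. The first-order cancellation behind it is well known from quantitative limit theorems for neural networks (Favaro et al., 2023).

**Lemma 5.** *Let $\Delta$ be a random symmetric matrix with $I+\Delta\succeq0$ and $\mathrm E\Delta=0$. Then*
$$
d_{\rm TV}\big(\mathrm E\,\mathcal N(0,I+\Delta),\,\mathcal N(0,I)\big)\le5\,\mathrm E\|\Delta\|_F^2 .
$$

**Proof.** Let $\nu=\mathcal N(0,I)$, $t=\|\Delta\|_F^2$ and $h(z)=\frac12(z^T\Delta z-\operatorname{Tr}\Delta)$. Then $\int h\,d\nu=0$ and $\int h^2d\nu=t/2$. We bound the total variation norm of the signed measure $\mathcal N(0,I+\Delta)-(1+h)\nu$.

If $t>1/4$, this norm is at most $2+\sqrt{t/2}\le10t$. If $t\le1/4$, let $f$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $\nu$. Gaussian integration gives $\int fh\,d\nu=t/2$ and
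$$
\int f^2d\nu=\det(I-\Delta^2)^{-1/2}\le(1-t)^{-1/2}.
$$
Consequently
$$
\int(f-1-h)^2d\nu\le(1-t)^{-1/2}-1-t/2\le t^2,
$$
and the norm is at most $t$. Averaging over $\Delta$ removes $h$, and $d_{\rm TV}$ is half the total variation norm. ∎

*The prior.* Let $\beta$ be the largest multiple of $\delta(s)$ not exceeding $\alpha$. Then $\beta\ge\max(2,\alpha/2)$. Taking direct sums gives a pencil $\Gamma$ of size $\beta$ satisfying (1). Define
$$
A_i(v)=\Gamma(v)O_i\quad(i<n),\qquad A_n(v)=\sum_{j=1}^sv_jG_j .
$$
The $O_i$ are Haar distributed on $O(\beta)$, the $G_j$ have i.i.d. $\mathcal N(0,1/\beta)$ entries, and all these matrices are independent.

Fix two inputs with normalized features $u_i$ and $u_i'$, and put $c_i=\langle u_i,u_i'\rangle$. For $i<n$, let $W_i=A_1(u_1)\cdots A_i(u_i)$, define $W_i'$ similarly, and put $Y_i=W_i^TW_i'$, with $Y_0=I$. Given the $O_i$, the process $\bar\psi$ is centred Gaussian, and its covariance at these inputs is
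$$
\hat C=c_n\operatorname{Tr}(Y_{n-1})/\beta .
$$
For equal inputs $\hat C=1$, so the marginals are exactly standard normal.

*Fluctuations do not accumulate.* Bounded variance for traces of Haar matrices is classical (Diaconis and Shahshahani, 1994). We need a bound that is uniform in the length of the product.

The matrix $Y_i=O_i^T\Gamma(u_i)^TY_{i-1}\Gamma(u_i')O_i$ is orthogonal, and its law is invariant under orthogonal conjugation. Write
$$
\Gamma(u_i')\Gamma(u_i)^T=c_iI+J,\qquad J=\Gamma(u_i'-c_iu_i)\Gamma(u_i)^T .
$$
Polarizing $\Gamma(v)\Gamma(v)^T=|v|^2I$ shows that $J^T=-J$. Also $JJ^T=(1-c_i^2)I$. We have
$$
\operatorname{Tr}Y_i=c_i\operatorname{Tr}Y_{i-1}+\operatorname{Tr}(Y_{i-1}J).
$$
By conjugation invariance, the law of this sum is unchanged if $J$ is replaced by $J'=OJO^T$, with an independent Haar matrix $O$.

Sign changes of the coordinates show that the entries $J'_{ab}$, $a<b$, are centred and uncorrelated. Permutation symmetry shows that each has variance $(1-c_i^2)/(\beta-1)$. Given $Y=Y_{i-1}$, the variable $\operatorname{Tr}(YJ')$ thus has mean zero and variance
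$$
\frac{1-c_i^2}{\beta-1}\sum_{a<b}(Y_{ab}-Y_{ba})^2\le\frac{2\beta}{\beta-1}(1-c_i^2)\le4(1-c_i^2).
$$
It follows that
$$
\mathrm E\operatorname{Tr}Y_i=c_i\,\mathrm E\operatorname{Tr}Y_{i-1},\qquad
\operatorname{Var}\operatorname{Tr}Y_i\le c_i^2\operatorname{Var}\operatorname{Tr}Y_{i-1}+4(1-c_i^2).
$$
By induction, $\operatorname{Var}\operatorname{Tr}Y_i\le4$ for every $i$. Hence $\mathrm E\hat C=\prod_ic_i$, so the covariance of $\psi$ is $K$, and $\operatorname{Var}\hat C\le4/\beta^2$.

For $m$ inputs, let $\hat C_X$ be the conditional covariance matrix and put $\Delta=C_X^{-1/2}(\hat C_X-C_X)C_X^{-1/2}$. Then $\mathrm E\Delta=0$ and
$$
\mathrm E\|\Delta\|_F^2\le\frac{4m^2}{\lambda_X^2\beta^2}\le\frac{16m^2}{\lambda_X^2\alpha^2}.
$$
Lemma 5 completes the proof. ∎

### B.3 Proof of Theorem 2(b)

The test counts signed four-cycles, in the spirit of the signed triangles of Bubeck et al. (2016). A truncation makes it valid for priors without moments.

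Put $N=4000\alpha^2$ and $\varepsilon=1/(4000N)$. Since $s\ge2$, there are $a,b\in\Omega$ with $c=|\langle u(a),u(b)\rangle|<1$. Take $2N$ consecutive disjoint blocks of $h=\lfloor n/(2N)\rfloor$ sites. For $1\le i,j\le N$, let $\mathbf x^{ij}$ equal $b$ on blocks $i$ and $N+j$, and equal $a$ elsewhere.

The matrix $M_{ij}=\bar\psi(\mathbf x^{ij})$ has the form $\operatorname{Tr}(P_iP_j')$ with $\alpha\times\alpha$ matrices $P_i$ and $P_j'$. Thus $\operatorname{rank}M\le\alpha^2$ for every realization of the nodes.

Under the GP, distinct inputs $\mathbf x^{ij}$ have correlation at most $c^{2h}$ in absolute value. Note that $\varepsilon/16>3\cdot10^{-9}\alpha^{-2}$. For $n\ge n_0(\alpha,\phi)$, any four of these inputs therefore satisfy $\lambda_X\ge1/2$ and
$$
d_{\rm TV}\big(\mathcal N(0,C_X),\mathcal N(0,I_4)\big)\le\varepsilon/16-10^{-9}\alpha^{-2}.
$$

Suppose the conclusion fails. Then the law of every $2\times2$ submatrix of $M$ agrees with $\mathcal N(0,I_4)$ to within $\varepsilon/16$ on every box. Put $\tau=\varepsilon^{-1/2}$ and define
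$$
\tilde M_{ij}=M_{ij}\mathbf 1\{|M_{ij}|\le\tau\},\qquad S_{ij}=\operatorname{sign}M_{ij},
$$
with $\operatorname{sign}0=1$. Comparison with a standard normal variable, whose modulus exceeds $\tau$ with probability at most $\varepsilon$, gives
$$
\begin{aligned}
\Pr(|M_{ij}|>\tau)&\le2\varepsilon,\\
\mathrm E|\tilde M_{ij}|&\ge\Pr(1\le|M_{ij}|\le\tau)\ge0.317-2\varepsilon\ge0.3,\\
\mathrm E\tilde M_{ij}^2&=\int_0^{\tau^2}\Pr(\sqrt t<|M_{ij}|\le\tau)\,dt\le1+\tau^2\varepsilon=2 .
\end{aligned}
$$
Changing one entry increases the rank by at most one, so
$$
\mathrm E\operatorname{rank}\tilde M\le\alpha^2+2\varepsilon N^2=3N/4000 .
$$
For $i\ne i'$ and $j\ne j'$, summing over the sixteen orthants gives $\mathrm E\,S_{ij}S_{ij'}S_{i'j}S_{i'j'}\le\varepsilon$. There are at most $2N^3$ other choices of the four indices. Hence
$$
\mathrm E\operatorname{Tr}\big[(SS^T)^2\big]\le2N^3+\varepsilon N^4\le2.001N^3 .
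$$

Von Neumann's trace inequality and Hölder's inequality for the singular values give
$$
\sum_{i,j}|\tilde M_{ij}|=\operatorname{Tr}(S^T\tilde M)\le\big(\operatorname{Tr}[(SS^T)^2]\big)^{1/4}\,(\operatorname{rank}\tilde M)^{1/4}\,\|\tilde M\|_F .
$$
Take expectations, apply Hölder's inequality with exponents $4,4,2$, and raise the result to the fourth power. We obtain
$$
0.0081N^8=(0.3N^2)^4\le2.001N^3\cdot\frac{3N}{4000}\cdot(2N^2)^2<0.0061N^8,
$$
a contradiction. ∎

### B.4 Proof of Theorem 3

At a fixed $\mathbf x\ne0$, the vectors received by the nodes are i.i.d., and their law $\mu$ has a Lebesgue density on $\mathbb R^s$. Such a law is regular. If a pencil satisfied $\gamma(v)^T\gamma(v)=I$ for $\mu$-almost every $v$, this polynomial identity would hold for all $v$, which is impossible at $v=0$.

Proposition 1 therefore applies for every $\alpha$. Conditioning on the tensor nodes gives
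$$
\Pr(e^{-b}\le|\psi(\mathbf x)|\le e^b)\le\lceil2b\rceil Q_n\to0 .
$$
A rescaling can be absorbed into the prior, so the last assertion follows. ∎
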